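# Top-k on a Smaller Budget: The Sharp Near-Tie Radius for Weak and Strong Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finding the exact top-$k$ of $n$ items from cheap noisy scores and few exact evaluations. Oettershagen (2026) bounds the number of exact evaluations by $m(4\varepsilon)$, where $\varepsilon$ is the confidence radius and $m(r)$ counts the items within $r$ of the $k$-th value. That paper asks how to close the gap to its lower bound $\Omega(m(\varepsilon))$. We show that the optimal constant in the radius is $2$ for arbitrary confidence intervals and $\sqrt2$ for independent sub-Gaussian scores with the Hoeffding radius. In the latter case, $\frac94m(\sqrt2\,\varepsilon)+2$ evaluations suffice in expectation, while for every $c<\sqrt2$ any PAC algorithm can be forced to use $n^{1-c^2/2-o(1)}m(c\varepsilon)$. For Gaussian scores we go beyond the worst case: a single algorithm is locally minimax optimal around every instance with distinct values, up to constant factors in the cost and in the failure probability.

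## 1 Introduction

Selecting the best $k$ candidates is costly when an accurate evaluation takes an expert's time or a long computation. Oettershagen (2026) models this situation with two oracles:

- a *weak oracle*, whose answers are plentiful and noisy;
- a *strong oracle*, whose answers are exact and whose calls are to be minimized.

The main theorem of that paper concerns an algorithm called ACE. Given jointly valid intervals of radius at most $\varepsilon_{\max}$, ACE finds the top-$k$ set with at most $m(4\varepsilon_{\max})$ strong calls. The accompanying lower bound is $\Omega(m(\varepsilon_{\max}))$. These two quantities can differ by a factor of $n$, which leaves a basic question open:

> *How close to the $k$-th value must an item be before it has to be paid for with a strong call?*

**Our contributions.**

1. For arbitrary valid intervals, a small change to ACE gives $m(2\varepsilon_{\max})$ calls, and the constant $2$ is optimal (Section 4). This step is elementary.
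2. Our main algorithm gives up joint validity and protects only the threshold. With sub-Gaussian scores it makes at most $\frac94m(\sqrt2\,\varepsilon)+2$ calls in expectation (Theorem 6).
3. No PAC algorithm achieves a constant below $\sqrt2$, even with Bernoulli or Gaussian observations (Theorem 8). In particular, the bound $O(m(\varepsilon))$ fails by a factor of $n^{1/2-o(1)}$.
4. For Gaussian scores, we identify a quantity $W_\gamma(v)$ that governs the cost around each individual instance, and give an algorithm that attains it (Theorems 9 and 10).

## 2 Related Work

Selection from intervals that can be queried goes back to Kahan (1991). It was developed by Feder et al. (2003), Gupta et al. (2011) and Erlebach et al. (2021); see Sui and Tang (2026) for a recent top-$k$ variant. These works treat the intervals as certain. Our first algorithm follows their idea of querying in endpoint order, and for $k=1$ it is essentially Kahan's rule. Database systems also combine proxies with oracles (Kang et al., 2020; Ding et al., 2022), with precision or recall targets in place of exact recovery.

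In selective inference, Zrnic and Fithian (2024a,b) and Shi and Barber (2026) reduce the Bonferroni correction when few candidates are competitive. The zoom correction of Zrnic and Fithian (2024b), which inverts a union bound that discounts distant items, is the closest precursor of our intervals. These works aim at confidence statements about winners and have no strong oracle. Our error analysis adapts the leave-one-out argument of adaptive multiple testing (Storey et al., 2004; Blanchard and Roquain, 2009; Guo, 2009).

Our lower bounds swap labels, as Simchowitz et al. (2017) do for bandits. The Gaussian algorithm uses inverse-probability weights (Horvitz and Thompson, 1952), and its benchmark is local in the spirit of Cai and Low (2015).

## 3 Problem Setting

A set $D$ of $n$ items has unknown values $v_x\in[0,1]$. Fix $1\le k<n$ and $0<\delta\le1/2$. Let $T$ be the top-$k$ set, $x^\star$ its lowest item, and $t=v_{x^\star}$. Put
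$$T^-=(D\setminus T)\cup\{x^\star\},\qquad d_x=|v_x-t|,\qquad m(r)=|\{x:d_x\le r\}|.$$
When values or interval endpoints of different items are compared, ties are broken by index, and $t$ carries the index of $x^\star$. An algorithm is *PAC* if it returns $T$ with probability at least $1-\delta$ on every instance.

**The oracles.** A strong call on $x$ returns $v_x$, and $Q$ denotes the number of strong calls. Each item also receives $N$ weak observations with mean $v_x$. Their average $Y_x$ is the item's *score*. From Section 5 on, we assume that the errors $Z_x=Y_x-v_x$ are independent and satisfy
$$\mathbb E e^{\lambda Z_x}\le e^{\lambda^2s^2/2}\quad\text{for all }\lambda\in\mathbb R$$
with a known $s$. Independent observations in $[0,1]$ give $s=1/(2\sqrt N)$, and Gaussian observations of variance $\sigma^2$ give $s=\sigma/\sqrt N$.

**Confidence intervals.** Given intervals of maximum radius $\varepsilon_{\max}$, let $\mathcal E$ be the event that each contains its item's value. The *Hoeffding intervals* are $Y_x\pm\varepsilon$, where
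$$\varepsilon=s\sqrt{2\log(2n/\delta)}.$$
They have $\varepsilon_{\max}=\varepsilon$ and $\mathbb P(\mathcal E)\ge1-\delta$.

**Cost.** The bound for ACE disregards an event of probability $\delta$. To give every algorithm the same allowance, define
$$\operatorname{cost}_\delta(v)=\inf\{\mathbb E_v[Q\mathbf 1_G]:\mathbb P_v(G)\ge1-\delta\}\le\mathbb E_vQ .$$

Throughout, $\psi(u)=e^{-u^2/2}$ and $\Phi$ is the standard normal distribution function.

**Lemma 1.** *Rescale so that $s=1$. For $x\ne y$ and $u\ge0$,*
$$\mathbb P(\pm Z_x\ge u)\le\psi(u),\qquad \mathbb P(Z_x-Z_y\ge u)\le e^{-u^2/4},$$
$$\mathbb P(|Z_x|\le\sqrt2)\ge\tfrac12,\qquad \mathbb E\psi(Y_x-t)\le e^{-d_x^2/4}.$$

*Proof.* The first two are Chernoff bounds. The third is Chebyshev's inequality, since $\operatorname{Var}Z_x\le1$. For the last, put $d=v_x-t$, use $-(d+Z_x)^2/2\le-3d^2/8-dZ_x/2$, and apply the moment bound with $\lambda=-d/2$. ∎

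## 4 A Simple Interval Approach

ACE compares the weakest tentative member of the top-$k$ with the strongest outsider, and queries whichever has the wider interval. We always query the member.

**Algorithm 1 (PIVOT).** *Input:* intervals $[L_x,U_x]$.

1. Let $S$ be the $k$ items with the largest $U_x$, and let $i$ minimize $L_x$ over $S$.
2. If $L_i>U_y$ for all $y\notin S$, return $S$.
3. Otherwise query $i$, set $L_i=U_i=v_i$, and go to step 1.

If $i$ has already been queried, then $L_i=U_i$ and step 2 succeeds. Hence no item is queried twice. The next lemma does not assume that the intervals are valid.

**Lemma 2.** *Let $[L_x,U_x]$ be the input intervals.*

*(a) If $U_x\ge t$ for all $x\in T$ and $L_x\le t$ for all $x\notin T$, then PIVOT returns $T$.*

*(b) Every queried item $x$ satisfies*
$$U_x\ge\min\{t,\min_{y\in T}U_y\}\qquad\text{and}\qquad L_x\le\max\{t,\max_{y\in T^-}L_y\}.$$

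*Proof.* (a) Queries preserve the hypothesis. If the output $S$ differs from $T$, take $x\in T\setminus S$ and $y\in S\setminus T$. At termination $t\ge L_y>U_x\ge t$, a contradiction.

(b) At all times, the $k$ items of $T$ have upper endpoints at least the stated minimum. The same therefore holds for every member of $S$. Likewise, the items of $T^-$ always have lower endpoints at most the stated maximum. Since $|T^-|=n-k+1$, the set $S$ meets $T^-$, so $L_i$ is at most that maximum. Finally, an item still has its input interval when it is queried. ∎

**Theorem 3.** *On $\mathcal E$, PIVOT returns $T$ after at most $m(2\varepsilon_{\max})$ strong calls.*

*Proof.* Lemma 2(a) gives correctness. By Lemma 2(b), the interval of a queried item $x$ contains $t$. It also contains $v_x$, so $d_x\le2\varepsilon_{\max}$. ∎

The proof does not depend on how the intervals were obtained, so it also covers adaptive weak sampling.

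### 4.1 Lower Bounds for Interval Methods

**Proposition 4.** *Let $k=1$ and $1\le c<2$.*

*(a) Suppose an algorithm sees only intervals and strong answers, and errs with probability at most $\delta$ on every consistent instance. For $\varepsilon_{\max}\le1/4$, some input with $m(c\varepsilon_{\max})=1$ forces $\mathbb EQ\ge(1-2\delta)(n-1)$.*

*(b) Fix $\delta$, let the observations be Gaussian, and let $N$ be large enough that $c\varepsilon+s\le1/2$. Suppose an algorithm stops only when its strong answers and the Hoeffding intervals certify its output. On some instance with $m(c\varepsilon)=1$, it makes at least $n^{1-(c-1)^2-o(1)}$ calls with probability at least $1-\delta-o(1)$.*

*Proof.* In both parts, item 1 has value $t=1/2$.

(a) Take $0<\eta<(2-c)\varepsilon_{\max}$. Give item 1 the interval $t\pm\varepsilon_{\max}$. Give each other item the interval $[t+\eta-2\varepsilon_{\max},\,t+\eta]$, with its value at the left end. Raising one such item $x$ to $t+\eta$ changes the answer and is invisible unless $x$ is queried. So the algorithm outputs item 1 without querying $x$ with probability at most $\delta$. It therefore queries $x$ with probability at least $1-2\delta$.

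(b) Give the other items value $t-c\varepsilon-s$. On $\mathcal E$, the lower endpoint of item 1 never exceeds $t$, so every other item with $Y_x+\varepsilon>t$ must be queried. Their number is binomial with mean $(n-1)\Phi(-(c-1)\varepsilon/s-1)=n^{1-(c-1)^2-o(1)}$. Chebyshev's inequality finishes the proof. ∎

## 5 Adaptive Confidence at the Threshold

To get below the constant $2$, we must give up certification by Hoeffding intervals. Lemma 2(a) shows what can be relaxed: an invalid interval is harmless unless it lies on the wrong side of $t$. We therefore test each possible threshold with a union bound that discounts items far from it.

Rescale so that $s=1$, and define
$$r_y(\theta)=(|Y_y-\theta|-\sqrt2)_+,\qquad F_x(\theta)=\psi(Y_x-\theta)+\sum_{y\ne x}\psi\big(|Y_x-\theta|+r_y(\theta)\big).$$

**Algorithm 2 (LOCAL).**

1. For each $x$, form $I_x=\{\theta:F_x(\theta)\ge\delta/2\}$.
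2. Run PIVOT on these sets.

Let $a_x$ be the unique positive solution of
$$\psi(a_x)+\sum_{y\ne x}\psi\big(a_x+r_y(t)\big)=\delta/2. \tag{1}$$
This radius appears only in the analysis. It is independent of $Y_x$. Since the left side of (1) lies between $\psi(a_x)$ and $n\psi(a_x)$, we have $\sqrt2\le a_x\le\varepsilon$.

**Lemma 5.**

*(a) $I_x$ is an interval $[L_x,U_x]$ with $L_x<Y_x<U_x$.*

*(b) If $Y_x<Y_y$, then $L_x<L_y$ and $U_x<U_y$.*

*(c) The numbers $U_x-t$ and $Y_x+a_x-t$ have the same sign, and so do $L_x-t$ and $Y_x-a_x-t$.*

*Proof.* (a) Each $r_y$ is 1-Lipschitz, so $|Y_x-\theta|+r_y(\theta)$ does not decrease as $\theta$ moves away from $Y_x$. Thus $F_x$ decreases continuously and strictly to $0$ on both sides of $Y_x$, and $F_x(Y_x)\ge1$.

(b) Put $\theta=U_x$. If $\theta\le Y_y$, part (a) gives $U_x<U_y$. Otherwise let $\xi=\theta-Y_x$ and $\zeta=\theta-Y_y$, so that $\xi>\zeta>0$. The first term of $F_x(\theta)$, and each term indexed by a third item, is smaller than its counterpart in $F_y(\theta)$. For the remaining term,
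$$\xi+(\zeta-\sqrt2)_+\ge\zeta+(\xi-\sqrt2)_+,$$
because $\min\{\xi,\sqrt2\}\ge\min\{\zeta,\sqrt2\}$. Hence $F_y(\theta)>F_x(\theta)=\delta/2$, and $U_y>\theta$. Lower endpoints are symmetric.

(c) By (1), $F_x(t)-\delta/2$ has the sign of $a_x-|Y_x-t|$. Combine this with the monotonicity in (a). ∎

**Theorem 6.** *LOCAL is PAC, and on every instance*
$$\mathbb EQ\le(2+\delta/2)\,m(\sqrt2\,\varepsilon)+2 .$$
*Moreover, $Q\le m(2\varepsilon)$ whenever all Hoeffding intervals are valid.*

*Proof.* **Correctness.** Call $x$ *bad* if $x\in T$ and $Y_x\le t-a_x$, or if $x\notin T$ and $Y_x\ge t+a_x$. If no item is bad, Lemmas 5(c) and 2(a) show that the output is $T$. Since $a_x$ is independent of $Y_x$,
$$\mathbb P(x\text{ is bad})\le\mathbb E\psi(a_x+d_x).$$

For $K\subseteq D$, let $\alpha(K)$ be the least $a\ge0$ with $\sum_{y\in K}\psi(a+d_y)\le\delta/2$. Let $J=\{y:|Z_y|\le\sqrt2\}$. For $y\in J$ we have $r_y(t)\le d_y$, so (1) gives
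$$\sum_{y\in J\cup\{x\}}\psi(a_x+d_y)\le\delta/2 .$$
Therefore $a_x\ge\alpha(J\cup\{x\})$. The set $J\cup\{x\}$ is independent of the event $\{x\in J\}$, which has probability at least $1/2$. It follows that
$$\mathbb P(x\text{ is bad})\le\mathbb E\psi\big(\alpha(J\cup\{x\})+d_x\big)\le2\,\mathbb E\big[\mathbf 1_{x\in J}\,\psi(\alpha(J)+d_x)\big].$$
By the definition of $\alpha(J)$, the right sides sum over $x$ to at most $\delta$.

**Which items are queried.** Consider $x$ with $v_x<t$. The case $v_x>t$ is symmetric, with $T^-$ in place of $T$. By Lemmas 2(b) and 5, $x$ is queried only if
$$Y_x\ge t-a_x\qquad\text{or}\qquad Y_x\ge Y_y\ \text{ for some }y\in T. \tag{2}$$
When the Hoeffding intervals are valid, either alternative gives $Y_x\ge t-\varepsilon$, and so $d_x\le2\varepsilon$. This proves the last claim.

**Size of the radius.** Define
$$M=\sum_y\min\{1,e^{1-d_y^2/4}\},$$
and write $r_y=r_y(t)$. Dividing (1) by $\psi(a_x)$ gives
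$$\tfrac\delta2\,e^{a_x^2/2}=1+\sum_{y\ne x}e^{-a_xr_y-r_y^2/2}.$$
Each summand is at most $1$. Since $a_x\ge\sqrt2$, it is also at most $e\,\psi(r_y+\sqrt2)\le e\,\psi(Y_y-t)$. Lemma 1 now yields
$$\mathbb Ee^{a_x^2/2}\le2(1+M)/\delta .$$

**Expected cost.** For $a,d\ge0$ we have $(d-a)_+^2\ge d^2/2-a^2$. So the first alternative in (2) has probability at most
$$\mathbb E\psi\big((d_x-a_x)_+\big)\le e^{-d_x^2/4}\,\mathbb Ee^{a_x^2/2}.$$
The second has probability at most $\sum_{y\in T}e^{-(d_x+d_y)^2/4}\le Me^{-d_x^2/4}$. Thus, whenever $d_x>0$,
$$\mathbb P(x\text{ is queried})\le e^{-d_x^2/4}\big(2(1+M)/\delta+M\big). \tag{3}$$

Put $m=m(\sqrt2\,\varepsilon)$. Over the items with $d_x>\sqrt2\,\varepsilon$, the sum of $e^{-d_x^2/4}$ is at most $ne^{-\varepsilon^2/2}=\delta/2$. In particular, $M\le m+e\delta/2$. Charge one call to each of the $m$ near items and apply (3) to the rest:
$$\mathbb EQ\le m+1+(1+\delta/2)M\le(2+\delta/2)m+2 .$$
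The last step uses $(1+\delta/2)e\delta/2<1$. ∎

On the instance of Proposition 4(b) with $c=\sqrt2$, LOCAL makes fewer than five calls in expectation. ACE with Hoeffding intervals makes $n^{2\sqrt2-2-o(1)}\approx n^{0.83}$.

### 5.1 Lower Bounds on Strong Oracle Calls

We now allow any randomized algorithm and give it all $N$ weak observations of every item in advance. The observations are Gaussian with a common known variance, or Bernoulli with means in $(0,1)$. Let $f_u$ be the density or mass function of the score of an item with value $u$. In both families, the likelihood ratio of an item's observations under $u'>u$ equals $(f_{u'}/f_u)(Y)$, an increasing exponential function of its score.

Call an algorithm *symmetric* if it begins by relabeling the items uniformly at random. All instances below have a positive gap at rank $k$, and on such instances adding this step preserves the PAC guarantee. The cost of the symmetrized algorithm is at most the average cost of the original over relabelings. A lower bound for symmetric algorithms therefore holds for every algorithm on some relabeling.

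Let $Q_K$ count the queried items in a set $K$.

**Lemma 7.** *Consider a symmetric PAC algorithm, an instance $v$, and a number $u$ with $\max_{x\notin T}v_x<u<t$. Let $v^j$ be $v$ with the value of item $j$ replaced by $u$. Fix $y\in\mathbb R$ such that $\lambda_p=\mathbb P_v(Y_p\le y)>0$ for all $p\in T$, and put*
$$\Lambda=\sum_{p\in T}\lambda_p,\qquad\mu=\sum_{x\notin T}\mathbb P_v(Y_x\ge y).$$
*For any events $G_p$ with $\mathbb P_{v^p}(G_p)\ge1-\delta$,*
$$\sum_{p\in T}\frac{\lambda_p}{\Lambda}\,\mathbb E_{v^p}\big[Q_{D\setminus T}\mathbf 1_{G_p}\big]\ge\Big(1-3\delta-\frac\delta\Lambda\Big)\mu-\frac12 .$$

*Proof.* For $x\notin T$, let $A_x$ be the event that the algorithm outputs $T$ without querying $x$. Let $v^{p,x}$ be $v^p$ with the value of $x$ replaced by $v_p$. Swapping the labels $p$ and $x$ turns $v^{p,x}$ into $v^x$, whose top set is $T$. It turns the output $T$ into $(T\setminus\{p\})\cup\{x\}$. For different $p$, these are different wrong outputs on the same instance $v^x$. Hence
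$$\sum_{p\in T}\mathbb P_{v^{p,x}}(A_x)\le\delta. \tag{4}$$

Put $\omega_x=\mathbb P_v(Y_x\ge y)$ and consider the nondecreasing function
$$g_{p,x}=\min\Big\{1,\ \frac{\omega_x}{\lambda_p}\cdot\frac{f_{v_p}}{f_{v_x}}\Big\}.$$
Its mean under $f_{v_x}$ is at least $\omega_x$. Indeed, if $g_{p,x}(y)=1$, the region $[y,\infty)$ contributes $\omega_x$. Otherwise $(-\infty,y]$ contributes $(\omega_x/\lambda_p)\lambda_p=\omega_x$. Scale $g_{p,x}$ down so that its mean is exactly $\omega_x$.

On $A_x$, the value of $x$ affects the run only through its weak observations. A change of measure gives
$$\mathbb E_{v^p}\big[g_{p,x}(Y_x)\mathbf 1_{A_x}\big]\le\frac{\omega_x}{\lambda_p}\,\mathbb P_{v^{p,x}}(A_x). \tag{5}$$

Under $v^p$, the sum $X_p=\sum_{x\notin T}g_{p,x}(Y_x)$ has mean $\mu$ and variance at most $\mu$. The event $C_p=G_p\cap\{\text{the output is }T\}$ has probability at least $1-2\delta$. By Cauchy–Schwarz,
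$$\mathbb E_{v^p}[X_p\mathbf 1_{C_p}]\ge(1-2\delta)\mu-\sqrt{2\delta\mu}\ge(1-3\delta)\mu-\tfrac12 .$$
On $C_p$, every $x\notin T$ is queried unless $A_x$ occurs. Therefore
$$Q_{D\setminus T}\mathbf 1_{G_p}\ge X_p\mathbf 1_{C_p}-\sum_{x\notin T}g_{p,x}(Y_x)\mathbf 1_{A_x}.$$
Take expectations and average with weights $\lambda_p/\Lambda$. By (5) and (4), the subtracted term averages to at most $\delta\mu/\Lambda$. ∎

**Theorem 8.** *Fix $\delta\le1/10$ and $0<c<\sqrt2$. Let $n\to\infty$, let $k=\lceil n^{c^2/4}\rceil$, and let $N$ be sufficiently large in terms of $n$. With either Gaussian or Bernoulli observations, every PAC algorithm has an instance on which*
$$\mathbb EQ\ge\operatorname{cost}_\delta\ge n^{1-c^2/2-o(1)}\,m(c\varepsilon).$$

*Proof.* Give $k$ items the value $1/2$ and the others the value $1/2-c\varepsilon-2s$. Take $u=1/2-s$. For large $n$ we have $s\le c\varepsilon$, so every instance $v^p$ with $p\in T$ has $m(c\varepsilon)=k$.

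Set $y=1/2-\kappa s$, where $k\Phi(-\kappa)=3\delta$. Then $\kappa=(c/2+o(1))\sqrt{2\log n}$. With Gaussian observations, $\Lambda=3\delta$ and
$$\mu=(n-k)\,\Phi(\kappa-c\varepsilon/s-2)=n^{1-c^2/4-o(1)}.$$
With Bernoulli observations, $s=1/(2\sqrt N)$ and all values tend to $1/2$ as $N\to\infty$. For each fixed $n$, the Berry–Esseen theorem shows that $\Lambda$ and $\mu$ converge to their Gaussian values.

In both cases $\Lambda\ge2\delta$ for large $N$, so Lemma 7 gives some $v^p$ with cost at least $\mu/5-1/2$. Divide by $k$. ∎

Theorems 6 and 8 together show that a guarantee $O(m(c\varepsilon))$ is attainable if and only if $c\ge\sqrt2$.

## 6 The Fully Adaptive Algorithm

The near-tie mass is sharp in the worst case, but it can overestimate the difficulty of a particular instance. We now let the strong answers also determine the confidence correction. In this section the scores are Gaussian and rescaled so that $Y_x\sim\mathcal N(v_x,1)$.

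For $0<\gamma<1/2$, define $\ell_\gamma$ and $h_\gamma$ by
$$\sum_{x\in T}\Phi(\ell_\gamma-v_x)=\gamma,\qquad\sum_{x\in T^-}\Phi(v_x-h_\gamma)=\gamma,$$
and put
$$W_\gamma(v)=\sum_x\mathbb P_v(\ell_\gamma<Y_x<h_\gamma).$$
Thus $W_\gamma(v)$ is the expected number of scores in a window that items of $T$ rarely fall below and items of $T^-$ rarely rise above. The window depends on the unknown instance.

Our algorithm grows a block of verified items outward from the $k$-th score. It uses their exact values to estimate how many items could have been missed on each side. Set
$$\gamma=\delta/20,\qquad z=-\Phi^{-1}(\gamma),\qquad w(u)=\frac{\Phi(-u)}{\Phi(2z-u)}.$$

**Algorithm 3 (SCAN).**

1. Query the item with the $k$-th largest score, and let $V$ consist of this item. Let $A$ and $B$ be the items with larger and smaller scores, respectively.
2. Put $a=\min_{x\in A}Y_x$ and $b=\max_{x\in B}Y_x$. Let $\theta$ be the $(k-|A|)$-th largest value in $V$.
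3. *Lower test.* It passes if $B=\emptyset$, or if $b\le\theta-z$ and
$$\sum_{x\in V:\ v_x\ge\theta,\ Y_x<b+2z}w(v_x-b)\le3\gamma .$$
If it fails, query the highest-scoring item of $B$, move it to $V$, and go to step 2.
4. *Upper test.* It passes if $A=\emptyset$, or if $a\ge\theta+z$ and
$$\sum_{x\in V:\ v_x\le\theta,\ Y_x>a-2z}w(a-v_x)\le3\gamma .$$
If it fails, query the lowest-scoring item of $A$, move it to $V$, and go to step 2.
5. Return $A$ together with the $k-|A|$ best items of $V$.

The inequalities $1\le k-|A|\le|V|$ always hold, so $\theta$ is well defined.

**Theorem 9.** *With probability at least $1-\delta$, SCAN returns $T$ and queries only items whose scores lie in $(\ell_{\delta/20},h_{\delta/20})$. In particular, it is PAC and*
$$\operatorname{cost}_\delta(v)\le W_{\delta/20}(v).$$

*Proof.* Negating all values and scores and replacing $k$ by $n-k+1$ exchanges $T$ with $T^-$, $A$ with $B$, and the two tests. We analyze the lower test and obtain the *mirror* statements from this symmetry. Write $\ell=\ell_\gamma$ and $\Lambda(y)=\sum_{x\in T}\Phi(y-v_x)$. Since $x^\star\in T$, we have $\ell\le t-z$.

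**The weights.** Log-concavity of $\Phi$ shows that $w$ is decreasing and that $\Phi(-u)\Phi(u-2z)\le\gamma^2$ for all $u$. For $u\ge z$ it follows that
$$w(u)\le\beta:=\frac{\gamma}{1-\gamma},\qquad w(u)\,\Phi(u-2z)\le4\gamma^2. \tag{6}$$
For the second bound, use $\Phi(2z-u)\ge1/2$ when $u\le2z$, and $w(u)\le w(2z)=2\Phi(-2z)\le4\gamma^2$ when $u\ge2z$.

**Three failure events.** Define
$$R=\sum_{x\in T}w(v_x-\ell)\,\mathbf 1\{Y_x<\ell+2z\},\qquad H(y)=\sum_{x\in T}w(v_x-y)\,\mathbf 1\{y<Y_x<y+2z\}.$$
The failure events are:

- (F1) some $x\in T$ has $Y_x\le\ell$;
- (F2) $R>3\gamma$;
- (F3) some $x\in T$ has $Y_x\le t-z$ and $H(Y_x)\le3\gamma$.

A union bound gives $\mathbb P(\mathrm{F1})\le\gamma$. Next, $\mathbb ER=\gamma$, and with $u_x=v_x-\ell\ge z$, (6) gives
$$\operatorname{Var}R=\sum_{x\in T}\Phi(-u_x)\,w(u_x)\,\Phi(u_x-2z)\le4\gamma^3 .$$
Chebyshev's inequality yields $\mathbb P(\mathrm{F2})\le\gamma$.

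For (F3), fix $x\in T$ and condition on $Y_x=y\le t-z$. The term of $x$ in $H(y)$ vanishes. The other terms are independent and lie in $[0,\beta]$. The term of item $j$ has mean $\Phi(y-v_j)(1-w(v_j-y))$. Since $\Phi(y-v_x)\le\gamma$, their total mean is at least $(1-\beta)(\Lambda(y)-\gamma)_+$.

Any random variable $X\in[0,\beta]$ satisfies $\mathbb Ee^{-X/\beta}\le\exp(-(1-1/e)\,\mathbb EX/\beta)$ by convexity. Also $3\gamma/\beta\le3$, and $\gamma\le1/40$ gives
$$(1-1/e)\frac{1-\beta}{\beta}=(1-1/e)\frac{1-2\gamma}{\gamma}\ge\frac{0.6}{\gamma}.$$
Markov's inequality for $e^{-H(y)/\beta}$ therefore gives
$$\mathbb P\big(H(y)\le3\gamma\mid Y_x=y\big)\le\min\{1,\ e^{3.6-0.6\Lambda(y)/\gamma}\}.$$
The densities of the scores of $T$ sum to $\Lambda'$. Summing over $x$ and integrating over $y$,
$$\mathbb P(\mathrm{F3})\le\int_0^\infty\min\{1,e^{3.6-0.6\lambda/\gamma}\}\,d\lambda=(6+\tfrac53)\gamma<8\gamma .$$
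The three events and their mirrors have total probability at most $20\gamma=\delta$. Assume from now on that none occurs.

**Correctness.** At any time,
$$B\cap T=\emptyset\ \Longrightarrow\ \theta\ge t, \tag{7}$$
because $V$ then contains at least $k-|A|$ items of $T$. We claim that at termination,
$$B\cap T\ne\emptyset\ \Longrightarrow\ \theta>t. \tag{8}$$

Suppose instead that $B\cap T\ne\emptyset$ and $\theta\le t$. Both tests have passed, so $b\le t-z$, and either $A=\emptyset$ or $a\ge b+2z$. Every item with score in $(b,b+2z)$ thus belongs to $V$. Every item of $T$ has value at least $\theta$, so the lower test gives $H(b)\le3\gamma$.

Let $x$ be the highest-scoring item of $B\cap T$. No item of $T$ has a score in $(Y_x,b]$. Hence each item counted in $H(Y_x)$ is also counted in $H(b)$, with at least the same weight. So $H(Y_x)\le3\gamma$ and $Y_x\le t-z$. This is (F3), a contradiction, and (8) is proved.

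Now suppose $B\cap T\ne\emptyset$ at termination. Then $\theta>t$ by (8). The mirror of (7) gives $A\cap T^-\ne\emptyset$, and the mirror of (8) then gives $\theta<t$, which is impossible. So $B\cap T=\emptyset$, and symmetrically $A\cap T^-=\emptyset$. Thus $A\subseteq T\subseteq A\cup V$, and the output is $T$.

**Cost.** Suppose $b\le\ell$ at some time. Since (F1) does not occur, $B\cap T=\emptyset$, so $\theta\ge t$ and $b\le\theta-z$. The sum in the lower test then involves only items of $T$. By monotonicity of $w$, it is at most $R\le3\gamma$, so the test passes.

Consequently every item moved from $B$ has a score above $\ell$. All other queried items have scores at least the $k$-th largest score, which is at least $\min_{x\in T}Y_x>\ell$. By symmetry, all queried scores are below $h_\gamma$. ∎

### 6.1 Optimality Around Every Instance

Let $v$ have distinct values. Its *neighborhood* $\mathcal N_\eta(v)$ consists of the instances obtained in two steps. First, move at most three values into $[t-\eta,t]$, keeping every item of $T$ strictly above every other item. Then relabel the items.

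**Theorem 10.** *Fix such a $v$ and any $\gamma\in(0,1/2)$. For all sufficiently small $\eta>0$:*

*(a) Every PAC algorithm has an instance $v'\in\mathcal N_\eta(v)$ with*
$$\operatorname{cost}_\delta(v')\ge(1-3\delta-3\delta/\gamma)\,W_\gamma(v)-1 .$$

*(b) SCAN has $\operatorname{cost}_\delta(v')\le W_{\delta/100}(v)+3$ for every $v'\in\mathcal N_\eta(v)$.*

*Proof.* (a) We may assume that the algorithm is symmetric and that $\rho=1-3\delta-3\delta/\gamma$ is positive. Let $\eta$ be smaller than the gap at rank $k$. Form $\bar v$ by raising the $(k+1)$-th value to $t-\eta$. For small $\eta$,
$$\sum_{q\notin T}\Phi(\bar v_q-h_\gamma)\ge\max\{\gamma-\Phi(t-h_\gamma),\ \Phi(t-\eta-h_\gamma)\}\ge\gamma/3 . \tag{9}$$

Independently draw $p\in T$ with probability proportional to $\Phi(\ell_\gamma-v_p)$, and $q\notin T$ with probability proportional to $\Phi(\bar v_q-h_\gamma)$. Starting from $\bar v$, move $p$ to $t-\eta/3$ and $q$ to $t-2\eta/3$. The resulting instance lies in $\mathcal N_\eta(v)$. For each such instance, fix any event $G$ of probability at least $1-\delta$. The expectations below include the choice of $p$ and $q$.

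Condition on $q$. Apply Lemma 7 to $\bar v$ with $q$ moved, taking $u=t-\eta/3$ and $y=\ell_\gamma$. Here $\Lambda=\gamma$, and values outside $T$ have only increased. Therefore
$$\mathbb E[Q_{D\setminus T}\mathbf 1_G]\ge\rho\sum_{x\notin T}\mathbb P_v(Y_x\ge\ell_\gamma)-\tfrac12 .$$

Next condition on $p$. Reflecting the values and complementing the output gives a version of Lemma 7 with $T$ and $D\setminus T$ exchanged. Apply it to $\bar v$ with $p$ moved, taking $u=t-2\eta/3$ and $y=h_\gamma$. Now $\Lambda\ge\gamma/3$ by (9), and values in $T$ have only decreased. Therefore
$$\mathbb E[Q_T\mathbf 1_G]\ge\rho\sum_{x\in T}\mathbb P_v(Y_x\le h_\gamma)-\tfrac12 .$$
The two sums add up to at least $W_\gamma(v)$. As the events $G$ were arbitrary, some pair $(p,q)$ has the claimed cost.

(b) Put $\gamma_0=\delta/100$, and let $(\ell,h)$ be the window of $v$ at level $\gamma_0$. Both $\Phi(\ell-t)$ and $\Phi(t-h)$ are at most $\gamma_0$.

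For $v'$, the sum that defines the lower end of the window, evaluated at $\ell$, is at most $\gamma_0+3\Phi(\ell-t+\eta)$. This is at most $5\gamma_0$ for small $\eta$. The sum that defines the upper end, evaluated at $h$, is at most $4\gamma_0$, since the moved values and the $k$-th value of $v'$ are at most $t$.

So the window of $v'$ at level $5\gamma_0=\delta/20$ lies inside $(\ell,h)$. Only three scores have changed their distribution, which gives $W_{\delta/20}(v')\le W_{\delta/100}(v)+3$. Apply Theorem 9. ∎

For example, take $\delta\le1/25$ and $\gamma=12\delta$. The best achievable worst-case cost on $\mathcal N_\eta(v)$ then lies between $\frac12W_{12\delta}(v)-1$ and $W_{\delta/100}(v)+3$. The factor $\frac12$ can be brought arbitrarily close to $1$ when $\delta$ is small and $\gamma$ is a large constant multiple of $\delta$.

## 7 Discussion

The constant $\sqrt2$ arises because the error budget and the query budget involve different numbers of items. Suppose $m$ top items sit at the threshold, and take $s=1$. Protecting them requires scanning about $\sqrt{2\log(m/\delta)}$ below $t$. The remaining items must lie a further $\sqrt{2\log(n/m)}$ down if only $O(m)$ of them are to be queried. The squares of these distances sum to about $\varepsilon^2$, so their sum is at most about $\sqrt2\,\varepsilon$, with equality near $m=\sqrt{n\delta}$.

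The results have different scopes. Theorem 3 holds for any valid intervals, including empirical Bernstein intervals and adaptively sampled ones. The $\sqrt2$ bound concerns expected cost, requires independent scores, and is stated for the Hoeffding radius. Section 6 needs Gaussian noise of known variance and disregards an event of probability $\delta$. Its optimality is over a neighborhood of the instance and allows a constant-factor change in $\delta$. All results treat arithmetic as exact, and we report no experiments.

## 8 Conclusion and Future Work

The gap between $m(\varepsilon)$ and $m(4\varepsilon)$ closes at $m(2\varepsilon)$ for interval methods and at $m(\sqrt2\,\varepsilon)$ for general PAC algorithms with sub-Gaussian scores. For Gaussian scores, $W_\gamma(v)$ describes the cost around each instance. Two questions remain: (i) whether a similar local description holds when the noise distribution is unknown, and (ii) what the optimal cost is when a fixed total weak budget is allocated adaptively.
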